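\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\bg}{\overline{\gamma}}
\newcommand{\bh}{\overline{h}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\cov}{\mathop{\mathrm{cov}}\nolimits}
\newcommand{\var}{\mathop{\mathrm{var}}\nolimits}

\title{Discrete time filtering with exponential criteria
for general Gaussian signals: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Kleptsyna, Le Breton and Viot on
finite horizon filtering, with an exponential criterion, of an arbitrary
real Gaussian sequence observed in independent Gaussian white noise. Under
their positivity condition on a Volterra type recursion, the optimal filter
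and the optimal risk are obtained by induction on the horizon, from one
change of variable in a scalar Gaussian integral. The risk-averse and
risk-preferring cases are treated together. The same induction shows that,
when the condition fails, every filter has infinite risk.
\end{abstract}

\section{Introduction}

Two filtering problems are attached to an exponential-quadratic cost. In the
linear exponential Gaussian (LEG) problem all the estimates are chosen
together (see \eqref{cost} below), while in the risk-sensitive (RS) problem
they are chosen one after the other (see \eqref{rs}). For Markov models both
are classical. Speyer, Fan and Banavar \cite{SFB} found the LEG filter by
dynamic programming, in the line of Whittle's work on control
\cite{W81,W90}. Hassibi, Sayed and Kailath \cite{HSK} identified it with a
Kalman filter in a Krein space, and Dey and Moore \cite{DM} treated the RS
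problem by means of an ``information state''. Kleptsyna, Le Breton and Viot
removed the Markov assumption, first in continuous time \cite{KLV08} and then
in discrete time \cite{KLV}. This note gives a short proof of the main result
of the latter paper, \cite[Theorem~1]{KLV}.

The model is the following. A horizon $T$ is fixed, and the signal
$X=(X_t,\,1\le t\le T)$ is any real Gaussian sequence, possibly degenerate,
with
$$
\E X_t=m_t,\qquad \cov(X_t,X_s)=K(t,s).
$$
One observes
\begin{equation}\label{obs}
Y_t=A_tX_t+\varepsilon_t,\qquad 1\le t\le T,
\end{equation}
where the $A_t$ are real numbers and the $\varepsilon_t$ are i.i.d.\
$\mathcal{N}(0,1)$ variables, independent of $X$. A \textit{filter} is a
sequence $h=(h_t)$ of real random variables adapted to
$\YY_t=\sigma(Y_1,\dots,Y_t)$; we identify $h_t$ with a Borel function of
$(Y_1,\dots,Y_t)$. Given a real number $\mu$ and weights $Q_t\ge0$, the LEG
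problem is to minimize over all filters the risk
\begin{equation}\label{cost}
\mu\E L(h),\qquad\text{where}\quad
L(h)=\exp\Big\{\frac{\mu}{2}\sum_{t=1}^T Q_t(X_t-h_t)^2\Big\}.
\end{equation}
The problem is said to be
\begin{itemize}
\item \textit{risk-preferring} if $\mu<0$, in which case the risk is always
finite;
\item \textit{risk-averse} if $\mu>0$, in which case the value $+\infty$ is
allowed.
\end{itemize}

In \cite{KLV} the solution is extracted from a conditional Cameron--Martin
formula, which gives $\E(L(h)\mid\YY_T)$ for an arbitrary filter. For $\mu<0$
that formula requires two changes of probability, an auxiliary observation
process and the solution of an auxiliary filtering problem. It is then
carried over to $\mu>0$ by analyticity. Another possible route is to regard
$(X_1,\dots,X_T)$ as the constant state of a Markov model and to specialize
the vector theory of \cite{W90,SFB,HSK}. One must then reduce the stochastic
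problem to a deterministic quadratic one, solve the latter by a matrix
Riccati equation, and translate the answer.

Our aim is to dispense with all these steps. The optimal risk stated in the
theorem does not involve the mean of the signal, and for this reason the
theorem can serve as its own induction hypothesis. Once $Y_1$ is fixed and
the first factor of $L(h)$ is absorbed into the law of the signal, there
remains a problem of the same type with one step fewer. The estimate $h_1$
affects only the mean of the new signal. Hence it has no influence on the best
risk attainable afterwards, and it can be chosen as if $T=1$. The proof uses
only the independence of uncorrelated jointly Gaussian variables and one
scalar change of variable. No result of filtering or control theory is
needed and no matrix is inverted.

The ingredients are old. Splitting off the first step is the principle of
dynamic programming. The fact that a Gaussian law stays Gaussian under an
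exponential-quadratic weight underlies the work of Jacobson \cite{J}, of
Whittle \cite{W81} and of Bensoussan and van Schuppen \cite{BvS}, as well as
\cite{DM,KLV}. The case $T=1$ is also well known (see, \textit{e.g.},
\cite[Section~3.2]{M} for $\mu>0$). The contribution of this note is the way
in which they are combined.

\medskip
Section~\ref{LEG} contains the theorem and its complete proof. The other two
sections draw consequences: Section~\ref{RS} recovers the solution of the RS
problem, and Section~\ref{compl} deals with the uniqueness of the optimal
filter and the necessity of the hypothesis.

\section{Solution of the LEG filtering problem}\label{LEG}

Put $S_l=A_l^2-\mu Q_l$. The hypothesis is that of \cite{KLV}:
\begin{enumerate}
\item[$(C_\mu)$] the recursion
\begin{equation}\label{gamma}
\bg(t,s)=K(t,s)-\sum_{l=1}^{s-1}\bg(t,l)\bg(s,l)\,\frac{S_l}{1+S_l\bg_l},
\qquad \bg_l=\bg(l,l),
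\end{equation}
has a solution on $\{1\le s\le t\le T\}$ with $\bg_l\ge0$ and
$1+S_l\bg_l>0$ for $1\le l\le T$.
\end{enumerate}
Since \eqref{gamma} determines finitely many numbers by recursion on $s$,
such a solution is automatically unique and bounded. We set
$$
\rho_t=\left[\frac{1+S_t\bg_t}{1+A_t^2\bg_t}\right]^{-1/2}.
$$

\begin{theorem}[Kleptsyna, Le Breton and Viot]\label{main}
Under $(C_\mu)$, the filter $\bh$ defined by
\begin{equation}\label{hbar}
\bh_t=m_t+\sum_{l=1}^tA_l\bg(t,l)(Y_l-A_l\bh_l),\qquad 1\le t\le T,
\end{equation}
solves the LEG problem. More precisely, for every filter $h$,
$$
\mu\E L(h)\ \ge\ \mu\E L(\bh)\ =\ \mu\prod_{t=1}^T\rho_t .
$$
\end{theorem}

The theorem is proved at the end of Section~\ref{step}.

\begin{rem}
When the terms of \eqref{hbar} are collected, $\bh_t$ has the coefficient
$1+A_t^2\bg_t\ge1$. So \eqref{hbar} defines $\bh_t$ uniquely, as an affine
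function of $Y_1,\dots,Y_t$. In particular,
\begin{equation}\label{first}
\bg(t,1)=K(t,1),\qquad
\bh_1=\frac{m_1+A_1\bg_1Y_1}{1+A_1^2\bg_1}.
\end{equation}
These two formulas make sense even when $(C_\mu)$ fails.
\end{rem}

\subsection{Removal of the first step}\label{step}

Let $\beta_t=K(t,1)/\bg_1$ if $\bg_1>0$, and $\beta_t=0$ otherwise. In both
cases $\beta_t\bg_1=K(t,1)$, because $\bg_1=\var X_1$. For a filter $h$ and a
value $y$ of $Y_1$, put
$$
d=h_1(y)-\bh_1(y),\qquad h'=\big(h_t(y,\cdot),\ 2\le t\le T\big).
$$

\begin{proposition}\label{red}
If $1+S_1\bg_1>0$, then for every filter $h$
\begin{equation}\label{reduction}
\E\big(L(h)\mid Y_1=y\big)
=\rho_1\exp\Big\{\frac{\mu}{2}Q_1\rho_1^2d^2\Big\}\,\E L'(h').
\end{equation}
Here $L'$ is the cost in the \emph{reduced model}, that is, the model
\eqref{obs}--\eqref{cost} on the times $2,\dots,T$, with the same
$\mu,A_t,Q_t$ and a Gaussian signal of mean and covariance
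\begin{align}
m'_t&=m_t+A_1K(t,1)\big(y-A_1\bh_1(y)\big)+(1-\rho_1^2)\beta_t\,d,
\label{mean}\\
K'(t,s)&=K(t,s)-K(t,1)K(s,1)\,\frac{S_1}{1+S_1\bg_1}.\label{cov}
\end{align}
For $T=1$ it is understood that $L'=1$.
\end{proposition}

\paragraph{Proof of Proposition~\ref{red}}
Write $A,Q,S,\gamma,\rho$ for $A_1,Q_1,S_1,\bg_1,\rho_1$.

\medskip
\textbf{I.} Consider the centered variables
$$
U=X_1-\bh_1=\frac{X_1-m_1-A\gamma\varepsilon_1}{1+A^2\gamma},\qquad
V_t=X_t-m_t-\beta_t(X_1-m_1),\quad t\ge2 .
$$
The vector $V$ is uncorrelated with $X_1$ and with $\varepsilon$, and $U$ is
uncorrelated with $Y_1=AX_1+\varepsilon_1$. Being jointly Gaussian, the four
blocks $Y_1$, $U$, $V$ and $(\varepsilon_t)_{t\ge2}$ are therefore
independent. Moreover
$$
v:=\var U=\frac{\gamma}{1+A^2\gamma},\qquad
\cov(V_t,V_s)=K(t,s)-\beta_t\beta_s\gamma .
$$
By \eqref{hbar} for $t=1$ we have $X_1-m_1=A\gamma(Y_1-A\bh_1)+U$, so that
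\begin{equation}\label{dec}
X_t=m_t+AK(t,1)(Y_1-A\bh_1)+\beta_tU+V_t,\qquad t\ge2 .
\end{equation}
Thus $L(h)$ is a positive function of the four blocks. The left side of
\eqref{reduction} is obtained by setting $Y_1=y$ and integrating out the
other three, in any order.

\medskip
\textbf{II.} The first factor of $L(h)$ is now
$\exp\{\frac{\mu}{2}Q(U-d)^2\}$, and $1-\mu Qv=\rho^{-2}>0$. For every Borel
function $F\ge0$,
\begin{equation}\label{scalar}
\E\Big[e^{\frac{\mu}{2}Q(U-d)^2}F(U)\Big]
=\rho\,e^{\frac{\mu}{2}Q\rho^2d^2}\,\E F\big(\rho U+(1-\rho^2)d\big).
\end{equation}
If $v=0$ this is trivial, since then $U=0$ and $\rho=1$. If $v>0$ it is the
change of variable $u=\rho w+(1-\rho^2)d$ in the Gaussian integral, for which
$$
\frac{u^2}{v}-\mu Q(u-d)^2=\frac{w^2}{v}-\mu Q\rho^2d^2 .
$$

Fix $V$ and $(\varepsilon_t)_{t\ge2}$, and take for $F(U)$ the product of the
remaining factors of $L(h)$. Then \eqref{scalar} produces the prefactor of
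\eqref{reduction}. It also replaces $U$ by $\rho U+(1-\rho^2)d$ in
\eqref{dec}, hence both in the errors $X_t-h_t$ and in the observations
$Y_t=A_tX_t+\varepsilon_t$, $t\ge2$. The signal so modified is Gaussian and
independent of $(\varepsilon_t)_{t\ge2}$, and its mean is \eqref{mean}. Since
$\rho^2v=\gamma/(1+S\gamma)$, its covariance is
$$
K(t,s)-\beta_t\beta_s(\gamma-\rho^2v)
=K(t,s)-\beta_t\beta_s\gamma^2\frac{S}{1+S\gamma}=K'(t,s).
$$
Integration over $V$ and $(\varepsilon_t)_{t\ge2}$ gives \eqref{reduction}.
\qed

\paragraph{Proof of Theorem~\ref{main}}
We argue by induction on the number of time steps, for all models at once.
When there is no step, the cost and the empty product both equal $1$.

By \eqref{first}, $K'(t,s)$ is $K(t,s)$ combined with the term $l=1$ of
\eqref{gamma}. So $(\bg(t,s),\,2\le s\le t\le T)$ solves the recursion
\eqref{gamma} of the reduced model. That model therefore satisfies $(C_\mu)$,
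with the same numbers $\rho_2,\dots,\rho_T$ \emph{whatever $y$ and $d$ are}.
By the induction hypothesis, $\mu\E L'(h')\ge\mu\rho_2\cdots\rho_T$, and
\eqref{reduction} yields
\begin{equation}\label{chain}
\mu\E\big(L(h)\mid Y_1=y\big)
\ \stackrel{(a)}{\ge}\
\mu\,e^{\frac{\mu}{2}Q_1\rho_1^2d^2}\prod_{t=1}^T\rho_t
\ \stackrel{(b)}{\ge}\ \mu\prod_{t=1}^T\rho_t .
\end{equation}
Inequality $(b)$ holds because $\mu e^{\mu x}\ge\mu$ for $x\ge0$ and every
real $\mu$.

For $h=\bh$ we have $d=0$, so $(b)$ is an equality. In that case $m'_t$ is
$m_t$ combined with the term $l=1$ of \eqref{hbar}. Hence $h'$ is the filter
\eqref{hbar} of the reduced model, and $(a)$ is an equality too, by the
induction hypothesis. It remains to integrate \eqref{chain} with respect to
the law of $Y_1$. \qed

\begin{rem}
The proof explains the two Volterra equations: the $l$-th terms of the sums
in \eqref{gamma} and \eqref{hbar} are the corrections made to the covariance
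and to the mean at the $l$-th step. In particular, for either sign of $\mu$,
$\bg(t,s)$ is the covariance of the signal at times $t$ and $s$ in the model
left after $s-1$ reductions.
\end{rem}

\section{LEG and RS filtering problems}\label{RS}

For a $\YY_t$-measurable real variable $g$, set
\begin{equation}\label{rs}
r_t(g)=\mu\E\Big(\exp\Big\{\frac{\mu}{2}Q_t(X_t-g)^2
+\frac{\mu}{2}\sum_{s=1}^{t-1}Q_s(X_s-\bh_s)^2\Big\}\,\Big|\,\YY_t\Big).
\end{equation}
To say that $\bh$ solves the RS problem means that $r_t(\bh_t)\le r_t(g)$
a.s., for all $t\le T$ and all such $g$. This is deduced in
\cite[Section~4.1]{KLV} from the Cameron--Martin formula, but the statement
of Theorem~\ref{main} is enough.

\begin{corollary}
Under $(C_\mu)$, the filter \eqref{hbar} solves the RS problem.
\end{corollary}

\paragraph{Proof}
Equations \eqref{gamma} and \eqref{hbar} do not involve the horizon. So
$(\bh_1,\dots,\bh_t)$ is optimal for the horizon $t$, with the finite risk
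$\E r_t(\bh_t)$. If the event $\{r_t(g)<r_t(\bh_t)\}\in\YY_t$ had positive
probability, replacing $\bh_t$ by $g$ on it would give a filter with strictly
smaller risk. \qed

\begin{rem}
If $Q_t(X_t-h_t)^2$ is replaced by a general quadratic form in $(X_t,h_t)$,
the two problems can have different solutions; see \cite[Section~4.2]{KLV}
and, in continuous time, \cite{KLV09}.
\end{rem}

\section{Complementary part - Uniqueness and necessity}\label{compl}

The risk does not depend on $h_t$ when $\mu Q_t=0$. Apart from this obvious
freedom the optimal filter is unique, and the hypothesis of
Theorem~\ref{main} cannot be weakened.

\begin{proposition}
\textup{(i)} If $(C_\mu)$ holds and $h$ is an optimal filter, then
$h_t=\bh_t$ a.s.\ for every $t$ such that $\mu Q_t\ne0$.

\noindent\textup{(ii)} If $(C_\mu)$ fails, then $\mu>0$ and
$\E L(h)=+\infty$ for every filter $h$.
\end{proposition}

\paragraph{Proof}
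Both parts go by the same induction as before, and both are vacuous when
there is no time step.

(i) We may assume $\mu\ne0$. In every model \eqref{obs} the observation
vector has a positive density, so for functions of the observations ``almost
surely'' means ``Lebesgue almost everywhere''. If $h$ is optimal, $(a)$ and
$(b)$ in \eqref{chain} are equalities for almost every $y$. Equality in $(b)$
gives $d=0$ or $Q_1=0$, and in the latter case $\rho_1=1$. Either way the last
term of \eqref{mean} vanishes, so $h$ and $\bh$ lead to the same reduced
model. Equality in $(a)$ says that $h'$ is optimal in that model. By
induction, $h_t(y,\cdot)=\bh_t(y,\cdot)$ almost everywhere for each $t\ge2$
with $Q_t>0$, and Fubini's theorem concludes.

(ii) Recall that $\bg_1=K(1,1)\ge0$. If $1+S_1\bg_1>0$, then $(C_\mu)$ must
fail for the reduced model, and the claim follows from the induction
hypothesis and \eqref{reduction}. If $1+S_1\bg_1\le0$, we use step~I of the
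proof of Proposition~\ref{red}, which needs no hypothesis. Now
$\mu Q_1v\ge1$, so $\mu>0$ and $v>0$. For every real $d$,
$$
\E e^{\frac{\mu}{2}Q_1(U-d)^2}
=\frac{1}{\sqrt{2\pi v}}\int_{\mathbb{R}}
\exp\Big\{\frac{\mu}{2}Q_1(u-d)^2-\frac{u^2}{2v}\Big\}\,du=+\infty,
$$
because the exponent is a convex function of $u$. The other factors of
$L(h)$ are at least $1$, and hence $\E L(h)=+\infty$. \qed

\end{document}
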